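# One Third and the Golden Ratio: Worst-Case Errors of Markov Chain Ranking from Decisive Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parametrized Markov (PM) algorithm raises all pairwise odds to a power $c\ge1$ and then runs Rank Centrality. Rajkumar, Ghoshal, Lim and Agarwal (2015) showed that it ranks optimally under a strong transitivity condition, and that for large $c$ it ranks the top cycle first. We determine how wrong its full ranking can be when the amplified preferences are decisive. We consider complete preference matrices with no probability equal to $0$, $1/2$ or $1$, and write $\theta$ for the largest odds of an upset after amplification.

On acyclic preferences, PM misorders at most a fraction $(1+2\theta)/3$ of all pairs. With cycles, the pairs that it misorders across strongly connected components form at most a fraction $\frac{3-\sqrt5}{2}(1+\theta)^2\frac n{n-1}$ of all pairs. We construct examples showing that the constants $1/3$ and $(3-\sqrt5)/2$ are optimal as $\theta\to0$ and $n\to\infty$. For large $n$, each constant is approached by a single matrix for all finite $c$ simultaneously.

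## 1. Introduction

A common way to rank $n$ items from pairwise comparisons is to run a random walk that moves from losers to winners, and to sort the items by stationary probability. This is the Rank Centrality (RC) algorithm (Negahban et al., 2012). Rajkumar et al. (2015) showed that RC can miss a Condorcet winner, and proposed amplifying the preferences first. Their PM algorithm has two kinds of guarantee:

- For every exponent $c$, it is optimal under the restricted low-noise (RLN) condition, which includes the Bradley–Terry–Luce (BTL) model.
- For large $c$, it ranks the top cycle and the Markov set first, with no transitivity assumption.

One might hope that large $c$ extends the first guarantee to all acyclic preferences, and the second to the components below the top cycle, at least approximately. We show that both extensions fail on a constant fraction of pairs. We also show that this fraction stays well below one half, and identify it.

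| Preferences | Pairs counted | Worst-case fraction as $\theta\to0$, $n\to\infty$ |
|---|---|---|
| RLN | all misordered pairs | $0$ (Rajkumar et al., 2015) |
| Acyclic | all misordered pairs | $1/3$ (Theorems 1, 2, 5) |
| General | pairs misordered across components | $(3-\sqrt5)/2\approx0.382$ (Theorems 3, 4, 5) |

The case $c=1$ concerns RC itself. Suppose there is a true order, and every comparison favors the better item with a probability in $[0.999,1)$. Then RC can misorder a third of all pairs, even with unlimited data, and it cannot misorder more than $33.5\%$.

**Organization.** Sections 2 and 3 give preliminaries and earlier results. Sections 4 and 5 treat acyclic and general preferences. Section 6 considers tuning and damping. All proofs are in the appendix.

## 2. Preliminaries

Let $n\ge2$, and let $p_{ij}$ be the probability that $j$ is preferred to $i$. We write $\mathcal P_n$ for the set of matrices with $p_{ii}=0$ and

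$$p_{ij}+p_{ji}=1,\qquad p_{ij}\in(0,1)\setminus\{\tfrac12\}\qquad(i\ne j).$$

Item $i$ *beats* $j$, written $i\succ j$, if $p_{ij}<1/2$. In that case $p_{ij}$ is the *upset probability* of the pair, and $p_{ij}/p_{ji}$ is its *upset odds*. Let

$$\alpha(P)=\min_{i\succ j}\,p_{ji}/p_{ij}>1 .$$

**The algorithm.** For $1\le c<\infty$, PM forms the matrix $H$ with entries $h_{ij}=p_{ij}^c/(p_{ij}^c+p_{ji}^c)$. It computes the stationary distribution $\pi$ of the chain that moves from $i$ to $j\neq i$ with probability $h_{ij}/n$. An *output* is any permutation $\sigma$ that sorts $\pi$ in nonincreasing order, where $\sigma(i)$ is the position of item $i$. Excluding zero entries ensures $\pi>0$. Otherwise almost all items could tie at score zero.

For every $S\subseteq[n]$, stationarity gives

$$\sum_{i\in S,\,k\notin S}\pi_ih_{ik}=\sum_{i\in S,\,k\notin S}\pi_kh_{ki}.\tag{1}$$

Throughout we write

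$$\theta=\alpha(P)^{-c},\qquad \varepsilon=\frac{\theta}{1+\theta},\qquad \varphi=\frac{1+\sqrt5}{2}.$$

Thus $\theta$ and $\varepsilon$ are the largest upset odds and upset probability in $H$, and $\varphi^{-2}=(3-\sqrt5)/2$.

**Errors.** The pairwise disagreement error is

$$\mathrm{er}^{\rm PD}_P[\sigma]=\binom n2^{-1}\#\{(i,j): i\succ j,\ \sigma(i)>\sigma(j)\}.$$

We call the strongly connected components of the tournament $\succ$ its *tiers*. They are linearly ordered, each beats all later ones, and the first is the top cycle. The *tier error* $\mathrm{er}^{\rm tier}_P[\sigma]$ is given by the same formula, counting only pairs in different tiers.

Every minimizer of the PD error has tier error zero, and so does the Copeland ranking. If $P$ is acyclic, the two errors coincide.

**Sampling.** Our statements concern the true matrix. Suppose instead that pairs are sampled independently, each with positive probability, and that $c$ is fixed. The empirical matrix converges to $P$ almost surely, and $\pi$ is continuous in $P$. Hence every empirical output is eventually an output for $P$, and our bounds apply to it.

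## 3. Related Work and Existing Results

The RLN condition requires $p_{ki}>p_{kj}$ whenever $i\succ j$ and $k\notin\{i,j\}$. Rajkumar et al. (2015, Proposition 14 and Theorem 15) prove that PM is optimal under it. Their Theorems 19 and 20 place the Markov set and the top cycle first, using exponents for which $\theta\le1/(4n)$.

Their Example 7 shows RC failing on eight items under the weaker *low-noise* (LN) condition of Rajkumar and Agarwal (2014). That condition says that $i\succ j$ implies $\sum_kp_{ki}>\sum_kp_{kj}$, so that the Borda ranking is correct.

The closest earlier work is by Freund and Williamson (2015). They study the rank aggregation chains of Dwork et al. (2001), of which MC3 is the RC chain and MC4 is its $c=\infty$ analogue. They show that MC3 has an unbounded approximation ratio for the Kemeny objective, using three items with one misordered pair. They also give strongly connected instances on which MC4 displaces $\Omega(n^2)$ pairs. Our constructions build on the mechanism in their examples, in which a heavy item feeds mass to weak ones. They do not determine the extremal fractions or give upper bounds like Theorems 1 and 3.

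Precise analyses of RC have mainly assumed the BTL model; see Chen et al. (2019) and, for general comparison graphs, Yang and Ma (2026). Datar et al. (2022) show that RC is vulnerable to Byzantine voters in that model.

## 4. Performance under Acyclic Preferences

We begin with a variant of the three-item example of Freund and Williamson.

**Example 1.** Let $c=1$ and

$$P=\begin{pmatrix}0&0.01&0.1\\0.99&0&0.1\\0.9&0.9&0\end{pmatrix}.$$

Here $1\succ2\succ3$, but $\pi\propto(936,54,55)$. Item 3 overtakes item 2 because it upsets the leader more often.

Items cannot be rearranged freely in this way, because a promoted item passes its mass to everything that beats it. The following theorem quantifies this restriction.

**Theorem 1.** Let $P\in\mathcal P_n$ be acyclic and $1\le c<\infty$. Every output $\sigma$ satisfies

$$\mathrm{er}^{\rm PD}_P[\sigma]\le\frac{1+2\theta}{3}.$$

For the lower bound, we make the algorithm reverse consecutive blocks of geometrically increasing length.

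**Theorem 2.** Fix $\alpha>1$ and $1\le c<\infty$, and let $\theta=\alpha^{-c}$.

(i) If $n=2^k-1$ with $k\ge2$, there is an acyclic $P\in\mathcal P_n$ with $\alpha(P)=\alpha$ on which every output has PD error at least $1/3$.

(ii) For every $\zeta>0$ there is $p_0>0$ with the following property. For all large $n$, there is an acyclic $P\in\mathcal P_n$ with $\alpha(P)=\alpha$ and all off-diagonal entries at least $p_0$, on which every output satisfies

$$\mathrm{er}^{\rm PD}_P[\sigma]\ge\frac{1+\theta}{3-\theta}-\zeta .$$

By integrality, the worst case is exactly $1/3$ when $n=2^k-1$ and $\theta<1/(n(n-1))$. Part (ii) shows that the failure does not need probabilities that vanish with $n$. The functions $(1+2\theta)/3$ and $(1+\theta)/(3-\theta)$ agree at $\theta=0$ and $\theta=1$, and their ratio is below $1.12$ in between.

## 5. Performance under Preferences with Cycles

A large balanced tier has no bottom item that must pass its mass to the rest of the tier. The whole tier can therefore sink below the items that follow it. This raises the worst-case constant, even though pairs inside tiers are no longer counted.

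**Theorem 3.** Let $P\in\mathcal P_n$ and $1\le c<\infty$. Every output $\sigma$ satisfies

$$\mathrm{er}^{\rm tier}_P[\sigma]\le\frac{3-\sqrt5}{2}\,(1+\theta)^2\,\frac n{n-1}.$$

**Theorem 4.** Fix $\alpha>1$, $1\le c<\infty$ and $\zeta>0$. There is $p_0>0$ with the following property. For all large $n$, there is $P\in\mathcal P_n$ with a Condorcet winner, with $\alpha(P)=\alpha$, and with all off-diagonal entries at least $p_0$, on which every output satisfies

$$\mathrm{er}^{\rm tier}_P[\sigma]\ge\frac{3-\sqrt5}{2}-\zeta .$$

## 6. Tuning and Damping

The matrices above depend on $c$. We next show that choosing $c$ after seeing $P$ does not help. Call $P$ *moderately transitive* if $i\succ j\succ k$ implies $p_{ik}\le\max(p_{ij},p_{jk})$.

**Theorem 5.** For every $\zeta>0$ and all large $n$, there are $P,P'\in\mathcal P_n$ such that:

(i) $P$ is acyclic, moderately transitive and LN, and for every $c\in[1,\infty)$ every output on $P$ has PD error at least $1/3-\zeta$;

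(ii) $P'$ has a Condorcet winner, and for every $c\in[1,\infty)$ every output on $P'$ has tier error at least $\varphi^{-2}-\zeta$.

All upset odds in $P$ and $P'$ can be taken arbitrarily small.

Theorems 1, 3 and 5 immediately give the following, which covers the exponents in Theorems 19 and 20 of Rajkumar et al.

**Corollary 6.** Let $c\in[1,\infty)$ be chosen from $P$ by any rule that ensures $\alpha(P)^c\ge4n$. As $n\to\infty$, the worst-case PD error over acyclic $P\in\mathcal P_n$ tends to $1/3$, and the worst-case tier error over $\mathcal P_n$ tends to $(3-\sqrt5)/2$.

The examples exploit large ratios between small transition probabilities, which amplification does not reduce. Damping does reduce them. It is a standard device, analyzed for MC4 by Freund and Williamson (2015, Section 7).

**Proposition 7.** Let $P\in\mathcal P_n$ and $0<\kappa<1/2$, and replace each off-diagonal $h_{ij}$ by $\kappa+(1-2\kappa)h_{ij}$. If $\theta\le\kappa/n$, every output has tier error zero.

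## 7. Conclusion

Under strong amplification, the worst-case errors of PM are asymptotically $1/3$ on acyclic preferences and $(3-\sqrt5)/2$ across tiers. Two questions remain open. We have not determined the exact worst case at a fixed $\theta\in(0,1)$. Also, Theorem 5 uses exact equalities between entries, so it does not cover empirical matrices when $c$ grows with the sample size.

## A. Proofs of the Upper Bounds

Both proofs use (1) to bound a score from below by a tail sum of scores. After sorting, the tail sum is convex, so Jensen's inequality applies. In this section $\lambda=\theta(n-1)$.

### A.1. Proof of Theorem 1

Label the items so that $1\succ\dots\succ n$. Equation (1) with $S=\{j\}$ gives

$$(1-\varepsilon)\sum_{k>j}\pi_k\le\big(j-1+\varepsilon(n-j)\big)\pi_j .$$

Adding $(1-\varepsilon)\pi_j$ and dividing by $1-\varepsilon$, we get

$$\sum_{k\ge j}\pi_k\le(j+\lambda)\pi_j.\tag{2}$$

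Let $t_r$ be the score of the item in position $r$, and let $z_r=\min\{j:\sigma(j)\ge r\}$. The items $1,\dots,z_r-1$ all beat the item in position $r$ and are ranked above it. So at least $\sum_r(z_r-1)$ pairs are correctly ordered.

Put $t(x)=t_r$ and $z(x)=z_r$ on $[r,r+1)$. On $[1,n+1]$ define

$$\tau(x)=\int_x^{n+1}t,\qquad\psi(x)=\frac{\tau(x)}{x+\lambda}.$$

The function $\psi$ is strictly decreasing. It is also convex, being a product of two nonnegative, nonincreasing convex functions. Since $\tau(j)$ is the sum of the $n-j+1$ smallest scores, (2) gives

$$t_r\ge\pi_{z_r}\ge\psi(z_r).$$

Let $[a,b]\subseteq[1,n+1]$ satisfy $b+\lambda=2(a+\lambda)$, and let $\bar z$ be the mean of $z$ on $[a,b]$. By Jensen's inequality,

$$\psi(\bar z)\le\frac1{b-a}\int_a^bt\le\frac{\tau(a)}{a+\lambda}=\psi(a).$$

Hence $\bar z\ge a$.

Starting from the right, partition $[1,n+1]$ into such intervals and one leftmost interval $[1,b]$ with $b+\lambda\le2(1+\lambda)$. On the leftmost interval, $\bar z\ge a=1$ holds trivially. For each interval, $A=a+\lambda$ and $B=b+\lambda$ satisfy $B\le2A$, so

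$$\int_a^b(z+\lambda)\ge A(B-A)\ge\frac{B^2-A^2}{3}.$$

Summing gives $\sum_r(z_r+\lambda)\ge n(n+2+2\lambda)/3$. Therefore

$$\sum_r(z_r-1)\ge\frac{n(n-1-\lambda)}{3}=\frac{2(1-\theta)}3\binom n2.\qquad\blacksquare$$

### A.2. Auxiliary Result Needed for Theorem 3

**Lemma 8.** Let $0<l_1\le\dots\le l_U$ and $r_1<\dots<r_U\le N-1$ be real numbers with $l_v<r_v$ for all $v$. Suppose each $r_u$ is at distance at least $1$ from every other $r_v$ and from every $l_v$. Let $k_v=\#\{u:r_u<l_v\}$. If there are weights $w_1\ge\dots\ge w_U>0$ with

$$l_vw_v\ge\sum_{u>k_v}w_u\quad\text{for all }v,\tag{3}$$

then $\sum_v(r_v-l_v)\le N^2/(2\varphi^2)$.

*Proof.* The sequence $k_v$ is nondecreasing, and $k_v<v$.

**Step 1: a change of variable.** Let $s_0=0$, $s_v=\sum_{u\le v}1/l_u$ and $S=s_U$. Define step functions $l,r,k,w$ equal to $l_v,r_v,k_v,w_v$ on $(s_{v-1},s_v]$. Set $l=r=0$ on $(-\infty,0]$, and set $l=N$, $k=U$ on $(S,S+1]$. Let $V(s)=\int_{-\infty}^sl$. Then $V(s_v)=v$, and

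$$\sum_v(r_v-l_v)=\int_0^Sl\,(r-l).$$

**Step 2: a bound on $r$.** We claim that

$$r(s)\le l(s+1)-k(s+1)+V(s)\qquad(0<s\le S).\tag{4}$$

Let $s\in(s_{u-1},s_u]$, so that $V(s)\ge u-1$. If $s+1>S$, the claim follows from $r_u\le N-1-(U-u)$.

Otherwise $s+1\in(s_{v-1},s_v]$ for some $v$. Put $W=\sum_{i>k_v}w_i$. By (3), $w_i\ge W/l_i$ for every $i\le v$. Summing over $k_v<i\le v$ gives $s_v-s_{k_v}\le1$. Hence $s\le s_{k_v}$, so $u\le k_v$. The spacing assumption now gives $r_u\le l_v-1-(k_v-u)$, which proves (4).

**Step 3: a bound on $k$.** We claim that

$$\int_a^{a+1}k\ge V(a)\qquad\text{if }0\le a\le S-1\text{ or }a=S.\tag{5}$$

For $a=S$ both sides equal $U$. Otherwise, let $\tau$ be the piecewise linear function on $[0,U]$ with $\tau(m)=\sum_{u>m}w_u$ at integers $m$. It is convex and strictly decreasing. Jensen's inequality and (3) give

$$\tau\Big(\int_a^{a+1}k\Big)\le\int_a^{a+1}l\,w=\tau(V(a))-\tau(V(a+1))\le\tau(V(a)),$$

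which proves (5).

**Step 4: summation.** Let $J=\lceil S\rceil$. For $0\le j\le J+1$, let $I_j=(S-j,S-j+1]$ and $y_j=\int_{I_j}l$. Then $y_0=N$ and $y_{J+1}=0$.

Fix $1\le j\le J$ and put $a=S-j+1$. Both $l(s)$ and $k(s+1)$ are nondecreasing on $I_j$. Chebyshev's integral inequality and (5) therefore give

$$\int_{I_j}l(s)\,k(s+1)\,ds\ge y_jV(a).$$

Since $V'=l$ almost everywhere, we also have $\int_{I_j}lV=y_jV(a)-y_j^2/2$. Combining these with (4),

$$\int_{I_j}l\,(r-l)\le\int_{I_j}l(s)\big(l(s+1)-l(s)\big)\,ds-\frac{y_j^2}{2}.$$

This holds trivially for $j=J+1$ as well.

The integrand on the right equals

$$\tfrac12\big(l(s+1)^2-l(s)^2\big)-\tfrac12\big(l(s+1)-l(s)\big)^2.$$

Sum over $j$. The first terms telescope to $N^2/2$, and Jensen's inequality applies to the second terms. We obtain

$$\sum_v(r_v-l_v)\le\frac{N^2}2-\frac12\sum_{j=1}^{J+1}\big[(y_{j-1}-y_j)^2+y_j^2\big].$$

For real $x$, the minimum of $(x-y)^2+\varphi y^2$ over $y$ is $x^2\varphi/(1+\varphi)=x^2/\varphi$. Since $\varphi=1+1/\varphi$, this says

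$$(x-y)^2+y^2\ge(x^2-y^2)/\varphi .$$

So the last sum is at least $N^2/\varphi$. The identity $1-1/\varphi=\varphi^{-2}$ completes the proof. $\blacksquare$

### A.3. Proof of Theorem 3

Label the items tier by tier from the top, and within each tier in the order given by $\sigma$. The tier error then counts exactly the pairs $i<j$ with $\sigma(i)>\sigma(j)$.

Call $j$ *promoted* if such an $i$ exists, and in that case let $z(j)=\min\{i:\sigma(i)>\sigma(j)\}$. The number of counted pairs is at most

$$\sum_{j\text{ promoted}}(j-z(j)).\tag{6}$$

Fix a promoted $j$. Write $z=z(j)$, and let $b$ be the last label in the tier of $z$. Every label below $z$ is ranked above $j$, and hence above $z$. The items $z,\dots,b$ are ranked in label order. It follows that none of $z,\dots,b$ is promoted, and that $\pi_z$ is the largest of their scores.

Apply (1) to $S=\{z,\dots,b\}$ and divide by $|S|$:

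$$(1-\varepsilon)\sum_{k>b}\pi_k\le\big(z-1+\varepsilon(n-b)\big)\pi_z .$$

Since $b\ge z$, the factor on the right is at most $(1-\varepsilon)(z-1+\lambda)$. Also $\pi_z\le\pi_j$. Thus

$$\sum_{k\text{ promoted},\ k>z(j)}\pi_k\le(z(j)-1+\lambda)\,\pi_j.\tag{7}$$

List the promoted items as $j_1,\dots,j_U$ in the order given by $\sigma$. Put $w_v=\pi_{j_v}$ and $l_v=z(j_v)-1+\lambda$. Let $r_1<\dots<r_U$ be the numbers $j_v-1+\lambda$ sorted increasingly, and let $N=n+\lambda$. We check the hypotheses of Lemma 8.

- By construction, $w$ is nonincreasing, $l$ is positive and nondecreasing, and $r_U\le N-1$.
- The inequalities $z(j)<j$ are preserved when both sequences are sorted, so $l_v<r_v$.
- The spacing condition holds because labels are integers and no $z(j)$ is promoted.
- For $j=j_v$, the left side of (7) is a sum of $U-k_v$ of the weights. It is therefore at least $\sum_{u>k_v}w_u$, which gives (3).

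The sum (6) equals $\sum_v(r_v-l_v)$. It is thus at most $N^2/(2\varphi^2)\le n^2(1+\theta)^2/(2\varphi^2)$. Dividing by $\binom n2$ proves the theorem. $\blacksquare$

## B. Proofs of the Lower Bounds

### B.1. Auxiliary Results Needed for Theorems 2, 4 and 5

A *layout* is a tournament on $[n]$ together with integers $1\le a_0<\dots<a_K=n$. These divide the items into a *head* $D=\{1,\dots,a_0\}$ and *blocks* $B_i=\{a_{i-1}+1,\dots,a_i\}$. We require that $1\succ\dots\succ a_0$ transitively, and that each part beats all later parts. Write $B=[n]\setminus D$.

For $j\in B_i$, let $b_j$ be its number of wins minus its number of losses within $B_i$. For $0\le\varepsilon<1/2$ and $0<\beta\le1$, call the layout *$(\varepsilon,\beta)$-feasible* if

$$a_{i-1}-(1-2\varepsilon)b_j\ge\beta n\qquad\text{for all }i\text{ and all }j\in B_i .$$

**Lemma 9.** Take an $(\varepsilon,\beta)$-feasible layout and $0<\eta\le\beta/4$. On $B$, let $H$ have upset probability $\varepsilon$ within blocks and $\varepsilon'\in[0,\eta^K]$ between blocks. For $j\in B_i$ define

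$$x_j=\eta^i\Big(1+\frac{\eta j}{n}\Big),\qquad F_j=a_0x_j+\sum_{k\in B\setminus\{j\}}(x_jh_{jk}-x_kh_{kj}).$$

Then $\beta\eta^Kn/2\le F_j\le n$.

*Proof.* Consider the term $h_{jk}-(x_k/x_j)h_{kj}$ of $F_j/x_j$.

- If $k$ is in an earlier block, then $x_k/x_j\le\eta^{1-K}$, so the term is at least $1-2\eta$.
- If $k$ is in a later block, then $x_k/x_j\le2\eta$, so the term is at least $-2\eta$.
- If $k$ is in the same block, the term is at least $h_{jk}-h_{kj}-\eta$.

Therefore

$$F_j/x_j\ge a_{i-1}-(1-2\varepsilon)b_j-2\eta n\ge\beta n/2.$$

Also $F_j/x_j\le n$ and $\eta^K\le x_j\le1$. $\blacksquare$

The quantity $F_j$ is the inflow that $j$ needs from the head in order to have score $x_j$. The next lemma supplies it.

**Lemma 10.** Fix $\alpha>1$ and $1\le c<\infty$, and let $\varepsilon=1/(1+\alpha^c)$. Take an $(\varepsilon,\beta)$-feasible layout in which some block has at least two items. There is $P\in\mathcal P_n$ with this tournament and $\alpha(P)=\alpha$, for which $\pi$ increases strictly with the label on every block. Its off-diagonal entries have a positive lower bound depending only on $\alpha,c,\beta,K$.

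*Proof.* Apply Lemma 9 with $\eta=\min(\beta/4,\varepsilon)$ and $\varepsilon'=\eta^K$. Use upset probability $\varepsilon$ within $D$. Put $M=n/\varepsilon$, and for $i\in D$, $j\in B$ set

$$h_{ij}=q_j:=\frac{F_j}{M+a_0x_j}\in\Big[\frac{\beta\varepsilon\eta^K}{4},\ \varepsilon\Big].$$

All items of $D$ have the same rate $q_j$ into $j$. So we may merge $D$ into one state of mass $\pi(D)$, obtaining an irreducible chain. For the vector $(M,x)$, the balance equation of this chain at $j\in B$ is

$$a_0(1-q_j)x_j+\sum_{k\in B\setminus\{j\}}(x_jh_{jk}-x_kh_{kj})=Mq_j .$$

This holds by the definition of $q_j$. The equation at the merged state follows by summing the others. Thus $\pi$ is proportional to $x$ on $B$.

Finally, obtain $P$ by taking the $c$-th root of all odds in $H$. $\blacksquare$

We use two families of layouts. In both, the parameters are fixed and $n\to\infty$.

**Acyclic layouts.** Let $\rho>1$ and $a_i=\lfloor n\rho^{i-K}\rfloor$, and use the transitive tournament $1\succ\dots\succ n$. Since $b_j\le a_i-a_{i-1}$, the layout is feasible for some fixed $\beta>0$ and all large $n$ whenever $(1-2\varepsilon)(\rho-1)<1$. With $\theta=\varepsilon/(1-\varepsilon)$, this condition is $\rho<2/(1-\theta)$. The fraction of pairs that lie within a block tends to

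$$\sum_{i=1}^K(\rho^{i-K}-\rho^{i-1-K})^2=(1-\rho^{-2K})\,\frac{\rho-1}{\rho+1}.\tag{8}$$

**Cyclic layouts.** Let $0<\xi<1$ and $a_i=\lfloor n\varphi^{2(i-K)}\rfloor$, so that $|B_i|=\varphi a_{i-1}+O(1)$. The last $u_i=\xi a_{i-1}+O(1)$ items of $B_i$ are singleton tiers, in label order. The other items of $B_i$ beat them and form a regular tournament, which is a single tier. We choose $u_i$ so that this tournament has odd size.

Here $b_j\le u_i$. So for every $\varepsilon\in[0,1/2)$, the layout is feasible for some fixed $\beta>0$ and all large $n$.

Block $B_i$ contains $\frac12\xi(2\varphi-\xi)a_{i-1}^2+O(n)$ pairs from different tiers. The total fraction of such pairs tends to

$$(1-\varphi^{-4K})\,\frac{\xi(2\varphi-\xi)}{\varphi^4-1}.\tag{9}$$

Since $2\varphi-1=\sqrt5$ and $\varphi^4-1=\sqrt5\,\varphi^2$, this approaches $\varphi^{-2}$ as $\xi\to1$ and $K\to\infty$.

### B.2. Proofs of Theorems 2 and 4

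For Theorem 2(i), use the transitive tournament with $a_i=2^{i+1}-1$ for $0\le i\le k-1$. For $j\in B_i$ we have $b_j\le2^i-1=a_{i-1}$, so the layout is $(\varepsilon,2\varepsilon/n)$-feasible. Lemma 10 gives a matrix on which every block is reversed. The number of misordered pairs is at least

$$\sum_{i=1}^{k-1}\binom{2^i}{2}=\frac12\Big(\frac{4^k-1}{3}-(2^k-1)\Big)=\frac13\binom n2 .$$

For Theorem 2(ii), apply Lemma 10 to the acyclic layouts, with $K$ large and $\rho$ close to $2/(1-\theta)$. Then (8) is arbitrarily close to $(1+\theta)/(3-\theta)$.

For Theorem 4, apply Lemma 10 to the cyclic layouts and use (9). Item 1 is a Condorcet winner. $\blacksquare$

### B.3. Proof of Theorem 5

Choose an acyclic layout with $\rho<2$ for part (i), and a cyclic layout for part (ii). Fix the parameters so that (8) exceeds $1/3-\zeta/2$, or (9) exceeds $\varphi^{-2}-\zeta/2$, respectively. The layout is $(0,\beta)$-feasible, and $a:=a_0=\Theta(n)$. Implied constants below depend only on these parameters.

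Apply Lemma 9 with $\varepsilon=\varepsilon'=0$ and $\eta=\beta/4$. Let $d_j$ be the number of items that beat $j$. Then $F=Lx$, where

$$(Lx)_j=d_jx_j-\sum_{k:\,j\succ k}x_k\qquad(j\in B).$$

**Stability of $L$.** For any $e\in\mathbb R^B$ we have

$$d_j|e_j|\le|(Le)_j|+\sum_{k:\,j\succ k}|e_k|.$$

Each $k\in B$ is beaten by $d_k-a$ items of $B$, so summing over $j$ gives $a\|e\|_1\le\|Le\|_1$. Thus $L$ is invertible. Substituting this bound back and using $d_j\ge a$,

$$\|e\|_\infty\le\frac{1+n/a}{a}\,\|Le\|_\infty.\tag{10}$$

**The matrices.** For $j\in B$ put $m_j=\lfloor a/(1+F_j/n)\rfloor$ and $G_j=a/m_j-1$. Since $0<F_j\le n$, we have $a/2-1\le m_j<a$ and $G_j=F_j/n+O(1/n)$.

For $0<\omega<1$, let $P_\omega$ have the tournament of the layout, with the following upset odds:

- $\omega^3$ for pairs $i\in D$, $j\in B$ with $i\le m_j$;
- $\omega$ for all other pairs.

Amplification turns $P_\omega$ into $P_{\omega^c}$, and $\omega^c\le\omega$. It therefore suffices to prove the error bound for RC on $P_\omega$ for all sufficiently small $\omega$.

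**The limit $\omega\to0$.** Fix $n$. Put $Y_i=\pi_i/(\omega\pi_1)$ for $2\le i\le a$, and $X_j=\pi_j/(\omega^2\pi_1)$ for $j\in B$. Divide the balance equations at these items by $\omega\pi_1$ and $\omega^2\pi_1$, respectively. This gives a square linear system for $(Y,X)$. As $\omega\to0$, its coefficients converge to those of

$$(i-1)Y_i=1+\sum_{i<k\le a}Y_k,\qquad (LX)_j=\sum_{m_j<i\le a}Y_i .$$

The first group of equations is triangular and $L$ is invertible, so the limiting system is nonsingular. Hence $(Y,X)$ converges to its solution $(Y^*,X^*)$.

Direct substitution shows that $Y_i^*=a/(i(i-1))$. The second group of equations then telescopes to $LX^*=G$. Every coordinate of $L(nX^*-x)=nG-F$ is $O(1)$, so (10) gives

$$\|nX^*-x\|_\infty=O(1/n).$$

For $j<j'$ in one block, $x_{j'}-x_j\ge\eta^{K+1}(j'-j)/n$. Therefore $X^*_{j'}>X^*_j$ whenever $j'-j$ exceeds a constant. For all sufficiently small $\omega$, RC thus reverses all but $O(n)$ of the pairs within blocks. For large $n$, both error bounds follow.

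**The remaining properties.** Item 1 is a Condorcet winner. In the acyclic case, let $i\succ j\succ k$. One of the pairs $\{i,j\}$ and $\{j,k\}$ lies within $D$ or within $B$, and so has the largest upset odds $\omega$. This proves moderate transitivity.

Finally, $\sum_kp_{ki}$ is within $n\omega$ of $n-i$. So LN holds when $\omega<1/(2n)$. $\blacksquare$

## C. Proof of Proposition 7

In this proof set $h_{ii}=1/2$, and let $h'_{ki}=\kappa+(1-2\kappa)h_{ki}$ for all $k,i$. The balance equations of the damped chain read

$$n\pi_i=\sum_k(\pi_k+\pi_i)h'_{ki}.$$

In particular $n\pi_i\ge\kappa$. Subtracting the equations for $i$ and $j$ gives

$$(\pi_i-\pi_j)\Big(n-\sum_kh'_{ki}\Big)=(1-2\kappa)\sum_k(\pi_k+\pi_j)(h_{ki}-h_{kj}).$$

Suppose $i$ lies in a higher tier than $j$. Every $k\notin\{i,j\}$ is beaten by $i$ or beats $j$, so $h_{ki}-h_{kj}\ge-\varepsilon$. For $k\in\{i,j\}$ this difference is at least $1/2-\varepsilon$. The sum on the right is therefore at least

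$$\frac{\pi_i+3\pi_j}{2}-\varepsilon(1+n\pi_j).$$

This is positive, because $1+n\pi_j\le3n\pi_j/(2\kappa)$ and $\varepsilon<\kappa/n$. Since $n-\sum_kh'_{ki}>0$, we conclude that $\pi_i>\pi_j$. $\blacksquare$
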